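# Localised eigenvalues and the mobility edge of sparse antagonistic random matrices with diagonal disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral boundary of a sparse non-Hermitian random matrix is usually sought where the trivial solution of the cavity equations loses stability. For antagonistic matrices with diagonal disorder, Giammanco, Valigi and Cammarota found that this test misses part of the spectrum, and suggested localisation as the cause. For their Interaction-like ensemble, at any fixed connectivity and any disorder $d>0$, we prove that the test is a criterion for Anderson localisation. Stability is governed by an exponent $\varphi(z)$ defined on the Galton–Watson tree. Where $\varphi<0$, all but a vanishing fraction of the eigenvalues have left and right eigenvectors localised around a common node. We compute their limiting density, which has one component on the segment $(-d,d)$ and another filling the stable part of the strip $|\Re z|<d$. Where $\varphi>0$, the averaged left–right inverse participation ratio on the giant component vanishes, both for real eigenvalues and at a fixed distance from the real axis. At strong disorder the whole plane is stable, while at large connectivity each behaviour occurs for a positive fraction of the eigenvalues. The critical set $\varphi=0$ is not resolved.

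## 1 Introduction

The response of a large interacting system near equilibrium depends on the eigenvalues of its interaction matrix, and also on whether the corresponding modes involve a few units or many. For sparse predator–prey networks, the spectrum has been studied extensively by the cavity method [1–5]. One perturbs the so-called trivial solution of the cavity equations and places $z$ in the spectrum if the perturbation grows.

With diagonal disorder, this prescription no longer agrees with direct diagonalisation. Ref. [1] reports that it underestimates a segment of eigenvalues on the real axis and, at strong disorder, the whole support. The authors attribute both failures to localised eigenvalues and use the support of the diagonal entries as a proxy for the segment. This leaves open what the stability test measures, and how the missing eigenvalues can be computed.

Here we show that, in the strip spanned by the diagonal disorder, the test separates localised from extended eigenvectors: its threshold is a *mobility edge*. On the stable side there are extensively many eigenvalues, almost all of them are localised, and their density can be recovered from the trivial solution and its derivative. These statements concern individual eigenvectors of the finite matrix and require no small parameter.

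For Hermitian operators on infinite trees, such a criterion goes back to Abou-Chacra, Anderson and Thouless [6]. Its rigorous form combines the Simon–Wolff theorem [7], fractional moments [8] and the resonant delocalisation of Aizenman and Warzel [9]; see also Ref. [10]. Our proofs draw on all of these ideas. On finite regular graphs, Geisinger [11] obtained Poisson statistics under a sufficient decay condition. Liu and Lopatto [12] established a mobility edge at large degree, for eigenvector intensities averaged over an energy window.

In the non-Hermitian setting, the classical example is the one-dimensional Hatano–Nelson model [13, 14]. Localisation on sparse asymmetric graphs has been analysed by cavity calculations [15, 16]. The limiting law and the spectral edge are known rigorously for directed graphs with independent entries [17, 18]. We are not aware of earlier rigorous results on the eigenvectors of the present ensemble.

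Non-normality creates two obstacles. First, averaging over the disorder does not bound the off-diagonal resolvent entries, which is the starting point of Ref. [8]. We replace that bound with a self-normalised moment built from determinants. Second, eigenvectors are not orthogonal, so constructing localised ones does not show that they exhaust the spectrum. We prove this by a separate counting argument.

Section 2 defines the model and Section 3 the quantities on the tree. Section 4 states the main results, which are discussed in Section 5. The proofs occupy Appendices A–E.

## 2 Random matrix model

We use the Interaction-like ensemble of Ref. [1], keeping isolated nodes. Fix $c,d>0$ and $\delta=\sqrt3$. Let $\mathcal G$ be the Erdős–Rényi graph on $N$ nodes with edge probability $c/N$. Independently for each edge, set
$$(A_{ij},A_{ji})=\pm(u,-l),$$
with a fair sign and with $u,l$ independent and uniform on $[0,\delta]$. The diagonal entries $A_{ii}=\theta_i$ are independent and uniform on $[-d,d]$. All other entries vanish. We write $B_r(x)$ for the ball of radius $r$ around $x$.

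The eigenvalues are almost surely simple, because the discriminant is a nonzero polynomial in the $\theta_i$. For an eigenvalue $\lambda$, take unit vectors with $AR=\lambda R$ and $L^TA=\lambda L^T$, and put
$$p_x=\frac{L_xR_x}{L^TR},\qquad \mathrm{IPR}(\lambda)=\sum_x|L_xR_x|^2 .$$
Thus $\sum_xp_x=1$. For a normal matrix, this left–right inverse participation ratio is the usual one.

We call $\lambda$ **$(r,\kappa)$-localised** if there is a node $x$ such that both $L$ and $R$ have norm less than $e^{-\kappa r}$ outside $B_r(x)$, and moreover $|L^TR|>1/r$ and $\mathrm{IPR}(\lambda)>1/r$.

## 3 Method for locating the mobility edge

### 3.1 The trivial solution on the tree

Let $T$ be the Poisson$(c)$ Galton–Watson tree with root $o$, weighted as above, and let $|y|$ be the generation of $y$. With the sign of $g$ opposite to that of Ref. [1], the trivial cavity equations read
$$g_y=\frac1{z-\theta_y-\Sigma_y},\qquad \Sigma_y=\sum_{k\text{ child of }y}A_{yk}g_kA_{ky}=-\sum_ku_kl_kg_k, \tag{1}$$
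where $u_k=|A_{yk}|$ and $l_k=|A_{ky}|$.

A **solution** at $z$ is a law $Q$ reproduced by Eq. (1) when the $g_k$ are independent with law $Q$. For real $z$ we require $Q$ to be supported on $\mathbb R$. Solutions always exist (Appendix A). Each defines consistent fields $g_y$ on the whole tree [19].

Along the path $o=y_0,\dots,y_n=y$, define
$$\mathsf G_{oy}=g_o\prod_{i=1}^nA_{y_{i-1}y_i}g_{y_i},\qquad \mathsf G_{yo}=g_o\prod_{i=1}^nA_{y_iy_{i-1}}g_{y_i},\qquad h_n=\sum_{|y|=n}|\mathsf G_{oy}|^2 .$$
The variable $h_n$ is the $n$-th iterate of the linearised equation $h=|g|^2\sum_ku_k^2h_k$ studied in Ref. [1].

### 3.2 The stability exponent

Set $\beta(z)=1$ for real $z$ and $\beta(z)=2$ otherwise. Define
$$a_n(s)=\mathbb E\sum_{|y|=n-1}|\mathsf G_{oy}|^s,\qquad \varphi(z)=\inf_Q\ \inf_{0<s<\beta(z)}\ \lim_{n\to\infty}\frac1n\log a_n(s). \tag{2}$$
As for directed polymers [20], optimising over $s$ discounts realisations too rare to affect typical growth. We write $\Omega_-=\{\varphi<0\}$ and $\Omega_+=\{\varphi>0\}$. A solution is **stable** if the limit in Eq. (2) is negative for some $s<\beta(z)$.

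**Proposition 1.**

(a) *The set $\Omega_-$ is open. At each of its points there is exactly one stable solution, and under it $h_n$ decays exponentially almost surely.*

(b) *If $z\in\Omega_+$ is non-real or lies in $(-d,d)$, then under every solution $\sum_nh_n=\infty$ with positive probability.*

### 3.3 Cavity expressions for the densities

For $z\in\Omega_-$ take the stable solution. Put $g'_o=-\sum_y\mathsf G_{oy}\mathsf G_{yo}$, and define $g'_k$ likewise in each subtree. At the root, write $\Sigma=\Sigma_o$ and $\Sigma'=-\sum_ku_kl_kg'_k$, so that $g'_o=-g_o^2(1-\Sigma')$. Let $\nu$ be the degree of the root.

For real $z$ set
$$\tau=1,\qquad \varrho=\frac{\mathbf 1\{|z-\Sigma|<d\}}{2d}. \tag{3}$$
For non-real $z$ set
$$\tau=\frac{\Im z}{\Im\Sigma},\qquad t=\frac{\tau\max_ku_k}{\delta},\qquad \varrho=\frac{\nu\,t^\nu\,\mathbf 1\{0<t<1,\ |z-\tau\Sigma|<d\}}{2d\,|\Im z|}, \tag{4}$$
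with $\varrho=0$ if $\Im\Sigma=0$. The densities on and off the real axis are
$$\rho_1(z)=\mathbb E\big[\varrho\,\operatorname{sign}(1-\Sigma')\big],\qquad \rho_2(z)=\mathbb E\big[\varrho\,\Re(1-\tau\Sigma')\big]. \tag{5}$$

## 4 Main results and phase diagram

**Theorem 2 (localised phase).** *Let $c,d>0$.*

(a) *For every compact $B\subset\Omega_-$ there is $\kappa>0$ such that*
$$\lim_{r\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\,\#\{\lambda\in B:\ \lambda\text{ is not }(r,\kappa)\text{-localised}\}=0 .$$

(b) *The densities (5) are defined almost everywhere in $\Omega_-\cap\mathbb R$ and $\Omega_-\setminus\mathbb R$, respectively. For continuous $f$ with compact support in $\Omega_-$,*
$$\frac1N\mathbb E\sum_{\lambda\in\mathbb R}f(\lambda)\to\int_{\mathbb R}f\rho_1\,dz,\qquad \frac1N\mathbb E\sum_{\lambda\notin\mathbb R}f(\lambda)\to\int_{\mathbb C}f\rho_2\,d^2z .$$

(c) *Within $\Omega_-$, both densities vanish for $|\Re z|>d$ and are positive almost everywhere for $|\Re z|<d$. If $c>1$, the giant component alone contributes a positive fraction of the eigenvalues to each nonempty open interval or disc in the latter region. In the case of an interval these eigenvalues are exactly real.*

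**Theorem 3 (extended phase).** *Let $c>1$ and $d>0$. Let $B\subset\Omega_+\cup\{|\Re z|>d\}$ be a bounded Borel set, either contained in $\mathbb R$ or at positive distance from it. Then*
$$\frac1N\,\mathbb E\sum_{\lambda\in B}\mathrm{IPR}(\lambda)\longrightarrow0,$$
*where the sum runs over the eigenvalues of the giant component.*

Thus, in this phase, the left and right eigenvectors of a typical eigenvalue share no peak. The last theorem shows that both phases occur.

**Theorem 4 (phase diagram).**

(a) *Strong disorder: if $d\ge4c^2$, then $\Omega_-=\mathbb C$.*

(b) *High frequencies: for all $c,d>0$, the complement of $\Omega_-$ is bounded.*

(c) *High connectivity: for fixed $d>0$ and sufficiently large $c$, the set $\Omega_+$ contains the disc $|z|\le\sqrt c/5$. Moreover, some set $B$ covered by Theorem 3 contains an expected number of order $N$ of eigenvalues of the giant component.*

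## 5 Discussion

Theorem 2 confirms the explanation proposed in Ref. [1]. Inside the strip $|\Re z|<d$, stability of the trivial solution means that the nearby eigenvalues are localised, not that they are absent. For $d\ge4c^2$ the trivial solution is stable everywhere, and Eq. (5) gives the entire limiting mean spectral distribution. At large $c$ the strip contains both phases, so a mobility edge crosses it.

The theorem also justifies the proxy $d$ for the extent of the real segment wherever the segment lies in $\Omega_-$. However, localised eigenvalues fill the neighbouring part of the strip as well. The spike seen numerically is therefore a concentration of mass on a line inside a two-dimensional support. Both components are expectations over the pair $(g,g')$, so they require only one additional cavity field.

We have not shown that $\{\varphi=0\}$ has zero measure, nor that the finite-population algorithm converges to its location. Theorem 3 does not treat non-real eigenvalues at vanishing distance from the axis, or the participation ratio of $R$ alone. Our statements allow $o(N)$ exceptions and so do not determine the leading eigenvalue. The Jacobian-like ensemble is not considered.

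## A Fractional moments on the tree

We write $M=z-A$ and $G=M^{-1}$. Constants $C$ may change between lines. We use four standard facts.

- The laws of the matrix and of the tree with its fields are invariant under transposition.
- For small $\varepsilon$, balls of radius $\varepsilon\log N$ around finitely many uniform nodes can be coupled to independent trees with probability tending to one.
- The expectation of a sum over generation $n$ equals $c^n$ times the expectation along a path whose nodes carry independent Poisson families of side subtrees (Mecke's formula).
- Almost surely, for large $n$, every node of generation $n$ has at most $n$ children (Borel–Cantelli).

**Lemma A.1.** *Let $s<\beta(z)$ and $b\in\mathbb C^k$. Let $\theta$ be uniform on $[-d,d]$, and let $a\in\mathbb R^k$ have fixed signs and independent moduli uniform on $[0,\delta]$. Then*
$$\mathbb E|z-\theta-a\cdot b|^{-s}\le C(1+k).$$
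*For $s<1$, averaging over $\theta$ alone gives the bound $d^{-s}/(1-s)$ for all $z$. Otherwise $C$ is locally uniform in $z\notin\mathbb R$.*

*Proof.* The case $s<1$ is an elementary integral. For $z\notin\mathbb R$ the case $k=0$ is clear. Otherwise write $a=t\hat a$, where $t=\max|a_j|/\delta$ has density $kt^{k-1}$ and is independent of $\hat a$.

The inequality $|z-\theta-t\hat a\cdot b|<\varepsilon<|\Im z|/2$ forces $|\Im(\hat a\cdot b)|\ge|\Im z|/2$. It confines $t$ to an interval of length $4\varepsilon/|\Im z|$, and then $\theta$ to one of length $2\varepsilon$. Its probability is thus at most $Ck\varepsilon^2$. ∎

Let $S$ be a set of nodes, and let a dot in a subscript denote its complement. For a matrix $K$ indexed by the complement, consider $H=M_{SS}-M_{S\cdot}KM_{\cdot S}$. The ratio of two consecutive leading minors of $H$ has the form $z-\theta_y-a\cdot b$. Here $a$ is the off-diagonal part of row $y$ of $A$, and $b$ involves neither this row nor the later ones. Averaging the rows in $S$ from last to first, with $K$ fixed, gives
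$$\mathbb E_{\text{rows}}|\det H|^{-s}\le\prod_{y\in S}C(1+\deg y). \tag{A.1}$$
Since $s$ can be increased slightly, this also gives uniform integrability.

Now take a path of $n$ nodes with independent side subtrees. Eliminating these subtrees leaves a tridiagonal matrix whose diagonal entries are independent copies of $1/g$. Let $\Delta_n$ be its determinant, and let $\Gamma_n,\tilde\Gamma_n$ be the two off-diagonal corner entries of its inverse. Then
$$|\Gamma_n|=\frac{u_1\cdots u_{n-1}}{|\Delta_n|},\qquad |\tilde\Gamma_n|=\frac{l_1\cdots l_{n-1}}{|\Delta_n|},\qquad a_n(s)=c^{n-1}\mathbb E|\Gamma_n|^s .$$
Averaging the row of an interior node cuts the path into independent pieces:
$$a_{n+m+1}\le C_0\,a_na_m. \tag{A.2}$$
By Fekete's lemma, the limit in Eq. (2) exists, and it is negative exactly when $C_0a_n<1$ for some $n$. Since $\mathbb Eh_n^{s/2}\le a_{n+1}$, the decay in Proposition 1(a) follows.

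Equation (1) defines a weakly continuous map of the compact convex set of laws $\{\mathbb E|g|^{1/2}\le2/\sqrt d\}$ into itself. For real $z$ it preserves real laws. The Schauder–Tychonoff theorem therefore provides a solution.

**Lemma A.2.** *Let $Q$ be stable at $z_0$ with exponent $s$. Define $g^J(z)$ and $\mathsf G^J(z)$ by keeping the fields in generations $\ge J$ and recomputing the others with parameter $z$. There are a disc $U$ around $z_0$ and $\kappa_0>0$ with the following properties for $z\in U$.*

(a) *Uniformly in $J$ and $z$, every descending path satisfies $c^n\mathbb E|\Gamma_n|^s\le Ce^{-\kappa_0n}$.*

(b) *As $J\to\infty$, the vectors $\mathsf G^J_{o\cdot}$ and $\mathsf G^J_{\cdot o}$ converge in $\ell^2$, in probability, to those of a stable solution $g(z)$.*

(c) *As $z\to z_0$, $(g_o(z)-g_o(z_0))/(z-z_0)\to g_o'(z_0)$ in probability.*

*Proof.* Choose $n_0$ with $C_0a_{n_0}<1$. By uniform integrability this inequality persists, with a margin, if each path node has its own parameter near $z_0$ and its own law of side fields in a weak neighbourhood $\mathcal U$ of $Q$. Cutting as in Eq. (A.2) gives (a) for all such paths.

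Suppose that the laws of $g^0_o,\dots,g^{J-1}_o$ lie in $\mathcal U$. Then (a) holds for $\mathsf G^J$. The resolvent identity gives
$$g^J_o(z)-g_o(z_0)=(z_0-z)\sum_{|y|<J}\mathsf G^J_{oy}(z)\,\mathsf G_{yo}(z_0). \tag{A.3}$$
By subadditivity and Cauchy–Schwarz, the moment of order $s/2$ of this difference is at most $C|z-z_0|^{s/2}$. For small $U$ the law of $g^J_o$ is therefore in $\mathcal U$, and induction proves (a).

In the same way, $g^{J+1}_o-g^J_o=(z_0-z)\sum_{|y|=J}\mathsf G^{J+1}_{oy}\mathsf G^J_{yo}$ has an exponentially small moment of order $s/2$. So the fields converge. Their limit solves Eq. (1) and inherits (a), which also controls the $\ell^2$ tails. This proves (b). Letting $J\to\infty$ and then $z\to z_0$ in Eq. (A.3) proves (c). ∎

In particular $\Omega_-$ is open.

**Lemma A.3.** *If $|\Re z|>d$ and $\sum_nh_n<\infty$ almost surely, then $\Re g$ has the sign of $\Re z$.*

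*Proof.* Iterating $\Re g_y=|g_y|^2(\Re z-\theta_y+\sum_ku_kl_k\Re g_k)$ gives
$$\Re g_o=\sum_{|y|\le n}(\Re z-\theta_y)\,|\mathsf G_{oy}\mathsf G_{yo}|+\text{remainder}.$$
Let $\tilde h_n$ be the transposed version of $h_n$. For large $n$, the remainder is at most $\delta(nh_n\tilde h_{n+1})^{1/2}$ in modulus. Both sequences are summable, so this vanishes along a subsequence. ∎

## B The resolvent in the stable region

Fix $z\in\Omega_-$, a stable solution $Q$ and a corresponding exponent $s$. Let $x$ be a uniform node.

**Proposition B.1.** *For each $r$, the weighted ball $B_r(x)$ together with $(G_{xy},G_{yx})_{y\in B_r(x)}$ converges in law to its counterpart on the tree. The norms of $G_{x\cdot}$ and $G_{\cdot x}$ outside $B_r(x)$ tend to zero in probability as $N\to\infty$ and then $r\to\infty$.*

This identifies $Q$ as the limit law of $G_{xx}$, and so completes Proposition 1(a).

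All asymptotic statements in this appendix are made simultaneously for the graphs with $N-m$ nodes and edge probability $c/N$, for every fixed $m$. We write $O_P$ and $o_P$ for orders in probability.

### B.1 Regularisation

For $\eta\ge0$ put
$$V=(M^*M+\eta^2)^{-1},\qquad \tilde V=(MM^*+\eta^2)^{-1},\qquad K=VM^*,$$
$$X_y=V_{yy}^{1/2},\qquad \tilde X_y=\tilde V_{yy}^{1/2},\qquad \bar X=\Big(\frac1N\sum_yX_y^s\Big)^{1/s}.$$
We have $KK^*+\eta^2V^2=V$, so $\|K_{y\cdot}\|\le X_y$. Likewise $\|K_{\cdot y}\|\le\tilde X_y$. Transposition exchanges $X$ and $\tilde X$.

Call a sequence $\eta=\eta_N\to0$ **good** if, in probability, the empirical law of the $K_{yy}$ tends to $Q$ and $(\eta+1/N)X_x^2\to0$.

Let $D=D_\emptyset=\det(M^*M+\eta^2)^{1/2}$. This is the volume spanned by the columns of $\binom{M}{\eta I}$, and $D_j=DX_j$ is the volume with column $j$ omitted.

Given a set $S$, primes in this appendix refer to $\mathcal G'=\mathcal G\setminus S$. For $j\notin S$ or $j=\emptyset$, define
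$$K^\emptyset=K',\qquad K^j=K'-\frac{V'_{\cdot j}K'_{j\cdot}}{V'_{jj}},\qquad H^j=M_{SS}-M_{S\cdot}K^jM_{\cdot S}.$$

**Lemma B.2.**

(a) *$D_j\ge D'_j\,|\det H^j|$.*

(b) *Let $\eta$ be good and let $S$ be a fixed finite set. Choose $j$ in any way depending on $\mathcal G'$, and then independent uniform nodes $i,i'$ of $\mathcal G'$. Then $K^j_{ii}-K'_{ii}\to0$ and $K^j_{ii'}\to0$ in probability.*

*Proof.* (a) Let $Y_1$ consist of the columns defining $D_j$. Let $Y_2$ consist of those defining $D'_j$, padded with zeros, together with the unit vectors $e_y$, $y\in S$, in the upper block. The volume of $Y_2$ is $D'_j$.

The inverse Gram matrix of the columns defining $D'_j$ is $V'-V'_{\cdot j}V'_{j\cdot}/V'_{jj}$ with index $j$ removed, or $V'$ if $j=\emptyset$. Schur's formula then gives $|\det Y_2^*Y_1|=(D'_j)^2|\det H^j|$. By Cauchy–Binet and Cauchy–Schwarz, this is at most $D'_jD_j$.

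(b) We have $|K^j_{ii'}-K'_{ii'}|\le X'_i\,|K'_{ji'}|/X'_j$. The first factor is $o_P(\sqrt N)$. The ratio is $O_P(1/\sqrt N)$, because $\|K'_{j\cdot}\|\le X'_j$. This argument also applies to $i'=i$. For independent $i,i'$, finally, $K'_{ii'}=O_P(X'_i/\sqrt N)$. ∎

### B.2 A typical row

**Lemma B.3.** *If $\eta$ is good, then for every $\varepsilon>0$ there is $\Lambda$ with $\limsup_N\mathbb P(X_x>\Lambda+\varepsilon\bar X)\le\varepsilon$. If $\eta=0$ is good and the corresponding $\bar X$ is tight, then Proposition B.1 holds.*

*Proof.* Take $S=B_r(x)$. Its size is tight, so we may argue for each size separately. Up to an error $o(1)$ in total variation, $S$ is a Galton–Watson tree whose outgoing edges end at independent uniform nodes $k$ of $\mathcal G'$.

Let $H$ be the matrix $H^\emptyset$ with $K'$ replaced by its diagonal. By Lemma B.2(b), $H^j=H+o_P(1)$ for any $j$ chosen from $\mathcal G'$. Row and column $x$ of $H^{-1}$ converge in law to $\mathsf G_{o\cdot}$ and $\mathsf G_{\cdot o}$ on generations $\le r$.

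Let $w$ be row $x$ of $(H^\emptyset)^{-1}$, and put $\alpha=-wM_{S\cdot}$. Direct multiplication gives
$$(w,\alpha K')\,M+\eta^2(0,\alpha V')=e_x^T .$$
Since $\binom{M}{\eta I}V^{1/2}$ is an isometry,
$$X_x^2\le\|w\|^2+\alpha V'\alpha^*. \tag{B.1}$$
The limit in law of $\|w\|$ is bounded by $\|\mathsf G_{o\cdot}\|$, whatever $r$ is.

Define $\alpha^0$ like $\alpha$, using $H$. Replacing $\alpha$ by $\alpha^0$ changes $(\alpha V'\alpha^*)^{1/2}$ by $o_P(1)\sum_kX'_k=o_P(\bar X')$. The matrix $H$ does not depend on the signs of the outgoing edges, so
$$\mathbb E_{\text{signs}}(\alpha^0V'\alpha^{0*})^{s/2}\le\sum_k|\alpha^0_k|^s(X'_k)^s .$$
Apply Mecke's formula to this sum and average the row of the last node of the path in $S$. By Lemma A.1, this removes the dependence of the coefficient on $k$ at the cost of a constant. Averaging over $k$ then gives $(\bar X')^s$, and the remaining path contributes at most $Ca_r$ in the limit. Hence
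$$(\alpha V'\alpha^*)^{1/2}/\bar X'\to0\quad\text{in probability as }N\to\infty,\text{ then }r\to\infty. \tag{B.2}$$

It remains to compare $\bar X'$ with $\bar X$. Schur's formula for $\begin{pmatrix}\eta&M\\-M^*&\eta\end{pmatrix}$ gives
$$\frac{D^2}{D'^2}=\det\begin{pmatrix}\eta(1+M_{S\cdot}V'M_{S\cdot}^*)&H^\emptyset\\-(H^\emptyset)^*&\eta(1+M_{\cdot S}^*\tilde V'M_{\cdot S})\end{pmatrix}=|\det H|^2+o_P(1).$$
Draw $j$ with probability proportional to $(X'_j)^s$. The limit of $\det H$ is almost surely nonzero, so Lemma B.2 gives $X_j/X'_j\ge|\det H^j|D'/D=1-o_P(1)$. Therefore $\bar X\ge(1-o_P(1))\bar X'$. With Eqs. (B.1) and (B.2), this proves the first claim.

For $\eta=0$, we have $G_{SS}=(H^\emptyset)^{-1}$, and the numerator in Eq. (B.2) is exactly the norm of $G_{x\cdot}$ outside $S$. The second claim follows, using transposition for the column. ∎

### B.3 The self-normalised moment

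**Lemma B.4.** *If $\eta>0$ is good, then $\bar X$ is tight.*

*Proof.* For $\Lambda>1$ define
$$Z=\sum_yD_y^s+\Lambda ND^s,\qquad \pi_y=\frac{D_y^s}Z,\qquad \pi_\emptyset=\frac{\Lambda ND^s}Z .$$
Then $\sum_y\pi_y=\bar X^s/(\bar X^s+\Lambda)$. We must show that its mean vanishes as $N\to\infty$ and then $\Lambda\to\infty$.

In this limit $N\pi_x\to0$ in probability, by Lemma B.3. Since the average of $N\pi_y$ over $y$ is at most one, Cauchy–Schwarz gives
$$\mathbb E\,\omega\to0,\qquad \omega=\frac1N\Big(\sum_y\sqrt{\pi_y}\Big)^2\le1. \tag{B.3}$$
For every $S$, Lemma B.2(a) and the convexity of $t\mapsto1/t$ give
$$\frac1Z\le\frac1{Z'}\sum_j\pi'_j\,|\det H^j|^{-s}, \tag{B.4}$$
where the sum includes $j=\emptyset$.

For $S=\{y\}$, let $a$ be the off-diagonal part of row $y$ of $A$. The rank-one determinant formula gives $D_y^2=D'^2(1+aV'a^*)$. Thus $D_y\le D'+\sum_k|A_{yk}|D'_k$. Separating the largest term of the sum from the others yields, for any $\varepsilon>0$,
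$$D_y^s\le(1+\varepsilon)\sum_{k\sim y}|A_{yk}|^s(D'_k)^s+C_\varepsilon(1+\deg y)^2\Big[(D')^s+\sum_{\substack{k,k'\sim y\\k\ne k'}}(D'_kD'_{k'})^{s/2}\Big].$$
Iterate the first term $n$ times, sum over $y$ and divide by $Z$. The resulting terms are indexed by self-avoiding paths $\gamma=(\gamma_1,\dots,\gamma_m)$ with $m\le n$. Their determinants refer to $\mathcal G\setminus\gamma$. In each term use Eq. (B.4) with $S=\gamma$.

*Error terms.* There are at most $N^m$ choices of $\gamma$, each present with probability $(c/N)^{m-1}$. Condition on $\mathcal G'$ and on the presence of the required edges. By Eq. (A.1), the mean of $(1+\deg\gamma_m)^2|\det H^j|^{-s}$ is at most $C_n$. Also $(D')^s/Z'\le1/(\Lambda N)$, and the sum over $k,k'$ contributes at most $(c/N)^2N\omega'$. The total is at most $C_{n,\varepsilon}(1/\Lambda+\mathbb E\omega')$, which vanishes by Eq. (B.3).

*Main term.* Fix a path $\gamma$ of $n$ nodes. The main term is at most
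$$(1+\varepsilon)^nc^n\delta^{2s}\,\mathbb E\sum_{k,j}\pi'_k\pi'_j\ \mathbb E\Big[\prod_{i=1}^{n-2}|A_{\gamma_i\gamma_{i+1}}|^s\,|\det H^j|^{-s}\ \Big|\ \mathcal G',\ \gamma\text{ and }\{\gamma_n,k\}\text{ present}\Big].$$
Average the row of $\gamma_n$. At the cost of a constant independent of $n$, this replaces $\det H^j$ by its leading minor of order $n-1$. That minor does not involve $k$, so we may use $\sum_k\pi'_k\le1$.

The side neighbours of $\gamma_1,\dots,\gamma_{n-1}$ are asymptotically independent uniform nodes, independent of $(\mathcal G',j)$. By Lemma B.2(b), the minor converges in law to $\Delta_{n-1}$, jointly with the path weights. Uniform integrability bounds the upper limit of the main term by $C(1+\varepsilon)^na_{n-1}$, for every $\Lambda$.

Choose $\varepsilon$ so that this bound tends to zero with $n$. Letting $N$, then $\Lambda$, then $n$ tend to infinity proves the lemma. ∎

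### B.4 Removing the regulariser

We lower $\eta$ in finitely many polynomial steps, a device familiar from local laws [21]. Let $\mathcal H(\eta)$ be the statement that $X_x$ is tight and the empirical law of the $K_{yy}$ tends to $Q$ in probability.

*Initial step.* Couple the ball of radius $J=\lfloor\varepsilon\log N\rfloor$ around $x$ to the tree. Let $v$ be the row vector $(\mathsf G_{oy})_{|y|<J}$, extended by zero. Then $vM=e_x^T+e$, and with probability tending to one
$$\|e\|^2\le\delta^2(h_{J-1}+h_J)\log N\le N^{-2b}$$
for some $b\in(0,1)$. For $\eta=N^{-b}$, the variable $X_x\le\|v\|+\|e\|/\eta$ is tight, and hence so is $\tilde X_x$. From $MK=1-\eta^2\tilde V$ we get
$$|K_{xx}-g_o|\le(\eta\|v\|+\|e\|)\tilde X_x\to0 .$$
Applying this to two independent nodes gives convergence of the empirical law. Thus $\mathcal H(N^{-b})$ holds.

*Induction.* Assume $\mathcal H(\eta)$ with $\eta\le N^{-b}$, and put $\eta_1=\eta N^{-b/2}$. The singular value decomposition gives
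$$X_y(\eta_1)\le N^{b/2}X_y(\eta),\qquad |K_{yy}(\eta_1)-K_{yy}(\eta)|\le\frac{\eta^2}{2\eta_1}X_y(\eta)\tilde X_y(\eta).$$
Hence $\eta_1$ is good. By Lemma B.4, $\bar X(\eta_1)$ is tight, and so $\mathcal H(\eta_1)$ holds.

*Conclusion.* After finitely many steps, $\eta\le N^{-2/s}$. Since $\|V\|\le\sum_yX_y^2\le N^{2/s}\bar X^2$, it follows that $\|G\|=O_P(N^{1/s})$. Consequently $\|G-K\|\le\eta^2\|G\|^3\to0$. Also, with probability tending to one, $X_y(0)\le2X_y(\eta)$ for all $y$. So $\eta=0$ is good and its $\bar X$ is tight. Lemma B.3 now proves Proposition B.1. ∎

## C Counting the localised eigenvalues

### C.1 A Kac–Rice formula

The following is a form of spectral averaging [7, 22], with two real parameters off the axis. For a node $x$ put $\Sigma(z)=A_{x\cdot}G^{(x)}(z)A_{\cdot x}$, where $G^{(x)}$ is the resolvent of $\mathcal G\setminus x$. Define $\tau$ and $\varrho$ by Eqs. (3) and (4).

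Let $A^z$ be obtained by multiplying the off-diagonal part of row $x$ by $\tau$ and setting $\theta_x=z-\tau\Sigma(z)$. Then $z$ is an eigenvalue of $A^z$. Write $\mathbb E^N_zF=\mathbb E[\varrho\,F(z,A^z)]$.

**Lemma C.1.** *For measurable $F\ge0$,*
$$\mathbb E\sum_\lambda|p_x|^\beta F(\lambda,A)=\int\mathbb E^N_zF\,d^\beta z. \tag{C.1}$$
*For $\beta=1$ the sum and the integral are over the real axis, and for $\beta=2$ over its complement.*

*Proof.* The eigenvalues with $p_x\ne0$ are the poles of $G_{xx}=1/(z-\theta_x-\Sigma(z))$, and $p_x$ is the residue. On the real axis, the map $z\mapsto\theta_x=z-\Sigma(z)$ has derivative $1/p_x$. The area formula gives the claim.

Off the axis, write the row as $t\hat a$ as in Lemma A.1, and $\Sigma=t\hat\Sigma$. The equation $z=\theta+t\hat\Sigma(z)$ determines $(\theta,t)$ from $z$. Its differential is $dz/p_x=d\theta+\hat\Sigma\,dt$. Therefore
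$$|p_x|^2\,d\theta\,dt=\frac{d^2z}{|\Im\hat\Sigma|}=\frac{t\,d^2z}{|\Im z|}.$$
Multiply by the density $\nu t^{\nu-1}/2d$ of $(\theta,t)$ and apply the area formula again. ∎

The eigenvectors of $A^z$ at $z$ are proportional to $G_{\cdot x}$ and to $(G_{xx},\tau G_{xy})_{y\ne x}$. Moreover $\Sigma=z-\theta_x-1/G_{xx}$. The same formulae define $\mathbb E_z$ on the tree for $z\in\Omega_-$, and there $1/p_o=1-\tau\Sigma'$.

For $z\ne\pm d$, the discontinuities of $\varrho$ have probability zero on the tree. For real $z$, and for the event $t=1$, this follows by rescaling the $l_k$. For non-real $z$, the event $z-\tau\Sigma=\pm d$ puts $\Sigma$ on a fixed non-horizontal line, whereas varying the diagonal entry of a child moves $\Sigma$ along a circle or a horizontal line. Rescaling also shows that $1-\Sigma'\ne0$ almost surely.

We have $\varrho\le C(1+\nu)$. Proposition B.1 therefore gives $\mathbb E^N_zF\to\mathbb E_zF$ for bounded $F$ that is almost surely continuous in the local graph and in the two eigenvectors, taken in $\ell^2$.

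### C.2 The total mass

Let $f\ge0$ be smooth and compactly supported, either in $\Omega_-\cap\mathbb R$ (with $\beta=1$) or in a disc $U$ of Lemma A.2 away from the axis (with $\beta=2$). With the convention of Lemma C.1, we claim that
$$\frac1N\mathbb E\sum_\lambda f(\lambda)\to\int f\,\mathbb E_z\big[p_o/|p_o|^\beta\big]\,d^\beta z,\qquad \int f\,\mathbb E_z|p_o|^{1-\beta}\,d^\beta z<\infty. \tag{C.2}$$
The limit is real, so it equals $\int f\rho_\beta$.

For $\beta=1$, Eq. (C.1) and $\sum_xp_x=1$ show that the left side equals $\int f\,\mathbb E^N_z[\operatorname{sign}p_x]\,dz$. Bounded convergence applies.

For $\beta=2$, Lemma A.1 gives uniform integrability of $G_{xx}$ and of $g^J_o$. Hence
$$\frac1N\mathbb E\sum_\lambda f(\lambda)=-\frac1\pi\int\bar\partial f\ \mathbb EG_{xx}\ \longrightarrow\ -\frac1\pi\int\bar\partial f\ \mathbb Eg_o=-\lim_{J\to\infty}\frac1\pi\int\bar\partial f\ \mathbb Eg^J_o .$$
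Now $g^J_o(z)$ is a resolvent entry of a finite matrix on generations $<J$, with the kept fields absorbed into its diagonal. Lemma C.1 applies at each node of this matrix, provided the kept fields are included in $\Sigma$, which remains linear in the row. Denote the weighted expectation at the root by $\mathbb E^J_z$.

For $1\le q\le2-s/2$,
$$|p_o|^2\Big|\frac{p_y}{p_o}\Big|^q\le|p_o|^2\Big|\frac{p_y}{p_o}\Big|^{s/2}+|p_y|^2\Big|\frac{p_o}{p_y}\Big|^{s/2}.$$
Sum over $\lambda\in U$ and $|y|=n\ge1$. Apply Eq. (C.1) at $o$ to the first term on the right, and at $y$ to the second. In either case the ratio is at most $\delta^2|\Gamma_n\tilde\Gamma_n|$, for the path with that endpoint deleted. The weight $\varrho$ is at most a constant times the degree of the deleted endpoint. Lemma A.2(a) and Cauchy–Schwarz give
$$\int_U\mathbb E^J_z\sum_{|y|=n}|p_y/p_o|^q\,d^2z\le Ce^{-\kappa_0n}. \tag{C.3}$$
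Taking $q=1$ controls the tail of $1/p_o=\sum_yp_y/p_o$. Taking $q>1$ gives uniform integrability of each generation's contribution, since generation sizes have all moments. Thus $\varrho/p_o$ is uniformly integrable in $J$, jointly over $z$ and the tree.

Since $g^J_o(z)=\sum_\lambda p_o/(z-\lambda)$, we conclude that
$$-\frac1\pi\int\bar\partial f\ \mathbb Eg^J_o=\mathbb E\sum_\lambda f(\lambda)p_o=\int f\,\mathbb E^J_z[1/\bar p_o]\,d^2z\ \longrightarrow\int f\,\mathbb E_z[1/\bar p_o]\,d^2z .$$
This proves Eq. (C.2).

### C.3 Localised eigenvalues carry all the mass

Put $I=\sum_y|p_y|^\beta$. On the tree, set $1/I=1/p_o=0$ when $L^TR=0$. Let $\chi$ be continuous with compact support in $(0,\infty)$ and $0\le\chi\le1$, and write $\chi_y=\chi(|p_y|)$. Consider
$$\frac1N\mathbb E\sum_\lambda\frac{f(\lambda)}I\sum_{x,y}p_x\chi_x\,|p_y|^\beta\chi_y .$$
Apply Eq. (C.1) once at $x$ and once at $y$. Both integrands are bounded and continuous, so in the limit
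$$\int f\,\mathbb E_z\Big[\frac{p_o\chi_o}{|p_o|^\beta}\,\frac{\sum_y|p_y|^\beta\chi_y}I\Big]d^\beta z=\int f\,\mathbb E_z\Big[\chi_o\frac{\sum_yp_y\chi_y}I\Big]d^\beta z .$$
The same identity holds with $|p|$ in place of $p$. By monotone convergence and Eq. (C.2), that version supplies integrable majorants for both sides. Letting $\chi\uparrow1$ gives
$$\int f\rho_\beta\,d^\beta z=\int f\,\mathbb E_z[1/I]\,d^\beta z. \tag{C.4}$$

Let $F_r$ be the indicator that $\lambda$ is $(r,\kappa)$-localised with centre $x$. This is an open condition. The weights $|p_x|^\beta/I$ sum to one over $x$, so Eq. (C.1) and Fatou's lemma give
$$\liminf_N\frac1N\mathbb E\sum_{\lambda\ (r,\kappa)\text{-localised}}f(\lambda)\ \ge\ \int f\,\mathbb E_z[F_r/I]\,d^\beta z. \tag{C.5}$$
Take $\kappa<\kappa_0/2$, where $\kappa_0$ is uniform on compact subsets of $\Omega_-$ by Lemma A.2. Then $F_r\to1$ almost surely on $\{L^TR\ne0\}$. By Eq. (C.4), the right side of Eq. (C.5) tends to the total mass (C.2).

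### C.4 The neighbourhood of the real axis

To finish Theorem 2(a) and (b), we must exclude an accumulation of non-real eigenvalues at the axis. The mean spectral distributions are tight, since $\sum|\lambda|^2\le\operatorname{Tr}A^*A$. Let $\mu$ be a subsequential limit. Its Cauchy transform equals $\mathbb Eg_o(z)$ almost everywhere in $\Omega_-\setminus\mathbb R$.

Let $f$ be smooth with compact support in $\Omega_-\cap\mathbb R$. Testing $\mu$ against $f(E)(1-|y|/\varepsilon)_+$, where $z=E+iy$, and using conjugation symmetry gives
$$\int_{\mathbb R}f\,d\mu=-\lim_{\varepsilon\to0}\frac1{\pi\varepsilon}\int_0^\varepsilon\!\!\int f(E)\,\Im\,\mathbb Eg_o(E+iy)\,dE\,dy .$$
With $w=z-\Sigma(z)$, we have
$$\Im\,\mathbb Eg_o(z)=\frac1{2d}\,\mathbb E\,\Im\int_{-d}^d\frac{d\theta}{w-\theta}.$$
The imaginary part of the integral is bounded by $\pi$. By Lemma A.2(c), as $y\downarrow0$ we have $w\to E-\Sigma(E)$ and $\Im w/y\to1-\Sigma'(E)\ne0$ in probability. Hence $\Im\,\mathbb Eg_o(E+iy)\to-\pi\rho_1(E)$ for $E\ne\pm d$.

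The mass of $\mu$ on $\Omega_-\cap\mathbb R$ is therefore already accounted for by the exactly real eigenvalues. Together with Eqs. (C.2) and (C.5) and a partition of unity, this proves Theorem 2(a) and (b).

### C.5 The support of the densities

If $\Re z>d$, Lemma A.3 gives $\Re\Sigma\le0$, so $\varrho=0$. The case $\Re z<-d$ is symmetric.

Now let $|\Re z|<d$. By Eq. (C.4), it suffices to have $\varrho>0$ and $L^TR\ne0$ with positive probability. For real $z$, take all weights at the root small.

For $z=E+iy$ with $y\ne0$, attach to the root enough leaves that $\sum_ku_kl_k>y^2$, with diagonal entries close to $E$. Then $g_k$ is close to $1/(iy)$ and $g'_k$ is close to $1/y^2$. Consequently $0<\tau<1$, the number $z-\tau\Sigma$ is close to $E$, and $1-\tau\Sigma'$ is close to $2$.

If $c>1$, both constructions tolerate an extra edge of small weight leading to an infinite subtree. Restrict $F_r$ in Eq. (C.5) to nodes whose component reaches distance $r$. The non-giant components of this kind contain a fraction of the nodes that vanishes as $r\to\infty$. The giant component thus has limiting mass at least $\int f\,\mathbb E_z[1/I;\ T\text{ infinite}]\,d^\beta z$. This proves Theorem 2(c). ∎

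## D The unstable region

### D.1 Proof of Proposition 1(b)

Suppose that $X=\|\mathsf G_{o\cdot}\|<\infty$ almost surely under some solution. We show that $\varphi(z)\le0$. Letting $s\to0$ in Lemma A.1 gives $\varphi\le\log c$, so we may assume $c>1$.

Let $\mathsf P$ be the inverse of the tridiagonal matrix of Appendix A, and put $Y=\mathsf P_{11}\mathsf P_{nn}-\mathsf P_{1n}\mathsf P_{n1}$. Define
$$\mathcal E_b=\{|\mathsf P_{11}|,|\mathsf P_{nn}|,|Y|\le b\},\qquad \hat a_n(s,b)=c^n\,\mathbb E[|\Gamma_n|^s;\mathcal E_b].$$

**Step 1: there is $s_0\in[0,2]$ with $\sup_n\hat a_n(s_0,b)<\infty$ for every $b$.**

Let $\mathcal B=\{|g|\le4/d\}$, and let $X_k$ be the copy of $X$ in the subtree of $k$. Call a path $o,y_1,\dots,y_n,k$ *open* if:

- $o$ has no other child, and $|z-\theta_o|\ge d/2$;
- $y_1,\dots,y_n$, with their side subtrees other than that of $k$, satisfy $\mathcal E_b$;
- the four moduli on the first and last edges lie in $[\varepsilon_b/2,\varepsilon_b]$.

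Choose $\varepsilon_b$ small. The rank-one resolvent formula then shows that, for an open path with $g_k\in\mathcal B$,
$$g_o\in\mathcal B,\qquad |\mathsf G_{oy_n}A_{y_nk}|\ge|\Gamma_n|/C_b .$$
Openness and $\Gamma_n$ are independent of the subtree of $k$. Moreover $X^2\ge\sum_k|\mathsf G_{oy_n}A_{y_nk}|^2X_k^2$. If $\mathbb E[X^2;\mathcal B]<\infty$, taking expectations and cancelling this positive quantity proves the claim with $s_0=2$.

Otherwise let $s_0=\sup\{s\ge0:\mathbb E[X^s;\mathcal B]<\infty\}\le2$. For $0<\varepsilon<1$ put $s_+=s_0+\varepsilon$, $s_-=\max(s_0-\varepsilon,0)$ and $\psi(x)=\min(x^{s_+},x^{s_-})$. Then $\psi(xy)\ge\psi(x)\psi(y)$.

For fixed $t$, retain only the cases in which exactly one node $k$ of generation $n+1$ has $X_k>t$. Mecke's formula gives, for every $\Lambda$,
$$\mathbb E[\psi(X/\Lambda);\mathcal B]\ \ge\ \frac{c^n}{C_b}\,\mathbb E\big[\psi(|\Gamma_n|);\mathcal E_b,\ X_{k'}\le t\text{ for }k'\ne k\big]\ \mathbb E[\psi(X/\Lambda);\mathcal B,\ X>t].$$
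The left side is finite, and its product with $\Lambda^{s_+}$ diverges as $\Lambda\to\infty$. The part with $X\le t$ is at most $(t/\Lambda)^{s_+}$. So the ratio of the last factor to the left side tends to one. Let $\Lambda\to\infty$, then $t\to\infty$, then $\varepsilon\to0$. This gives $\hat a_n(s_0,b)\le C_b$.

**Step 2: removing the restriction $\mathcal E_b$.**

The quantity $|\Gamma_n|$ equals $u_1|\mathsf P_{11}|$ times $|\Gamma_{n-1}|$ for the path without its first node, and similarly at the other end. It also equals $u_1u_{n-1}|Y|$ times $|\Gamma_{n-2}|$ for the interior path. Average the end rows with an exponent $s'\in(s,\beta)$ and use Markov's inequality. For $0\le s<\beta$ this gives
$$a_n(s)\le\hat a_n(s,b)+Cb^{s-s'}\big(a_{n-1}(s)+a_{n-2}(s)\big).$$
For large $b$, a bound $\hat a_n(s,b)=O(e^{\gamma n})$ with $\gamma\ge0$ therefore passes to $a_n(s)$. Since $a_n(0)=c^{n-1}$, this excludes $s_0=0$.

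Suppose now that $\hat a_n(s_1,b)$ grows at most polynomially for some $s_1\in(0,\beta]$ and every $b$. For $s<s_1$, Hölder's inequality gives $\hat a_n(s,b)\le\hat a_n(s_1,b)^{s/s_1}c^{n(1-s/s_1)}$. Letting $s\uparrow s_1$ yields $\varphi\le0$. This finishes the proof unless $z$ is real and $s_0>1$.

**Step 3: resonances for $z\in(-d,d)$ and $s_0>1$.**

Put $\xi=|\Gamma_n\tilde\Gamma_n|$, which is at most $b^2+b$ on $\mathcal E_b$. For $t\le b^2+b$, let $\mathcal E_{b,t}=\mathcal E_b\cap\{t/2<\xi\le t\}$.

Join two independent paths in $\mathcal E_{b,t}$ through a node with no side children, using moduli in $[\varepsilon_b/2,\varepsilon_b]$. The self-energy of this node is real, and it is small if $\varepsilon_b$ is small. Since $|z|<d$, its diagonal Green's function lies in $[1/(\varepsilon_bt),2/(\varepsilon_bt)]$ with probability at least $t/C_b$ over its own $\theta$.

On this event the joined path lies in $\mathcal E_{b'}$, with $b'$ independent of $n$ and $t$. Indeed, each end feels the resonance through a factor $\xi\le t$. Hence
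$$\hat a_{2n+1}(s_0,b')\ge C_b^{-1}\,t^{1-s_0}\big(c^n\mathbb E[|\Gamma_n|^{s_0};\mathcal E_{b,t}]\big)^2 .$$
Transposition preserves $\mathcal E_{b,t}$ and exchanges $\Gamma_n$ with $\tilde\Gamma_n$. The larger of their moduli is at least $\sqrt{t/2}$, so
$$\mathbb E[|\Gamma_n|^{s_0};\mathcal E_{b,t}]\ge\tfrac12(t/2)^{(s_0-1)/2}\,\mathbb E[|\Gamma_n|;\mathcal E_{b,t}].$$
The powers of $t$ cancel, and Step 1 gives $c^n\mathbb E[|\Gamma_n|;\mathcal E_{b,t}]\le C_b$.

Finally, $|\Gamma_n|=\xi^{1/2}\prod_i(u_i/l_i)^{1/2}$ and $\mathbb E(u/l)^{1/2}<\infty$. For large $C$, the region $\xi<e^{-Cn}$ thus contributes at most one to $\hat a_n(1,b)$. Summing over the remaining $O(n)$ dyadic values of $t$ gives $\hat a_n(1,b)=O(n)$. Step 2 applies with $s_1=1$. ∎

### D.2 Square-summable solutions on the tree

**Lemma D.1.** *For each $z$, almost surely no nonzero $v\in\ell^2(T)$ solves $Mv=0$.*

*Proof.* Passing to the subtree of a highest node in the support, we may assume $v_o\ne0$. Suppose that a solution with $|v_o|\ge\varepsilon\|v\|$ exists with probability at least $\varepsilon$.

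Truncate it after generation $n$. For large $n$, the squared norm of the residual is at most $\delta^2n\sum_{|y|\in\{n,n+1\}}|v_y|^2$, which vanishes along a subsequence. By local convergence, for each $\eta>0$ and all large $N$, the graph carries with probability at least $\varepsilon/2$ a vector with $\|Mv\|\le\eta\|v\|$ and $|v_x|\ge\varepsilon\|v\|>0$.

Since $|v_x|^2\le V_{xx}(\|Mv\|^2+\eta^2\|v\|^2)$, we obtain $\mathbb E\,\eta^2V_{xx}\ge\varepsilon^3/4$.

On the other hand, averaging the diagonal gives $\mathbb E|\det M|^{-1/2}\le C^N$. Also $\mathbb E\operatorname{Tr}M^*M\le CN$. The singular values therefore satisfy $\mathbb E\sum_i\log^+(1/\sigma_i)\le CN$. Hence $\mathbb E\,\eta^2V_{xx}\le\eta+C/\log(1/\eta)$, a contradiction for small $\eta$. ∎

Call a tree *solvable* if $Mv=e_o$ has a solution in $\ell^2$. The solution is then unique, and we put $g_o=v_o$. If all subtrees of the root are solvable, then almost surely so is the tree, and Eq. (1) holds.

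Conversely, suppose that a nonzero $v\in\ell^2$ satisfies $Mv=0$ away from $o$. On the subtree of a child $k$, it solves the equation with source $A_{ko}v_oe_k$. Lemma D.1 forces $v_o\ne0$. So every such subtree is solvable, and $v_k=g_kA_{ko}v_o$.

The probability $q$ of solvability therefore satisfies $q=e^{-c(1-q)}$. Finite trees are solvable, which leaves two cases.

1. Almost surely only finite trees are solvable. Then no infinite tree carries a nonzero $v\in\ell^2$ with $Mv=0$ away from $o$.
2. Almost every tree is solvable. Then the $g_y$ form a solution, real for real $z$, with $\mathsf G_{\cdot o}\in\ell^2$. By transposition, $\sum_nh_n<\infty$.

### D.3 Proof of Theorem 3

Fix $z\in B$ with $z\ne\pm d$. Let $R^x=G_{\cdot x}/G_{xx}$, which solves $Mv=0$ away from $x$. We claim that for every $\Lambda$,
$$\mathbb P\big(x\in\text{giant},\ \varrho\ne0,\ \|R^x\|\le\Lambda\big)\to0. \tag{D.1}$$
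By local convergence, the upper limit is at most the probability that $T$ reaches generation $r$ and carries a vector with $v_o=1$ and $\|v\|\le\Lambda$ solving the equation on generations $1,\dots,r-1$. As $r\to\infty$, compactness turns this into the existence of an $\ell^2$ solution away from $o$ on an infinite tree. In case 1 this has probability zero.

In case 2, Proposition 1(b) forces $|\Re z|>d$, say $\Re z>d$. Then $\varrho\ne0$ imposes the additional closed condition
$$\delta\,\Re\sum_kA_{ok}v_k\ \ge\ (\Re z-d)\max_ku_k>0 .$$
But $\sum_kA_{ok}v_k=-\sum_ku_kl_kg_k$ has non-positive real part by Lemma A.3. This proves Eq. (D.1).

For unit eigenvectors put $m_x=|L_xR_x|$. Then $\sum_xm_x\le1$, $m_x\le|p_x|$ and $m_x\le|R_x|$. By Cauchy–Schwarz,
$$\mathrm{IPR}^2\le\sum_xm_x^3\le\sum_x|p_x|^\beta|R_x| .$$
Lemma C.1 gives, for the eigenvalues of the giant component,
$$\frac1N\mathbb E\sum_{\lambda\in B}\mathrm{IPR}(\lambda)^2\le\int_B\mathbb E\big[\varrho/\|R^x\|;\ x\in\text{giant}\big]\,d^\beta z .$$
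On $B$ we have $\varrho\le C(1+\deg x)$. The right side therefore tends to zero by Eq. (D.1) and dominated convergence. One more application of Cauchy–Schwarz proves the theorem. ∎

## E Locating the two phases

We prove Theorem 4.

**Strong disorder.** With $s=1/2$, averaging over the diagonal gives
$$\varphi\le\log\big(c\,\mathbb Eu^{1/2}\cdot2d^{-1/2}\big)=\log\big(\tfrac43c\sqrt{\delta/d}\big).$$
This is negative for $d\ge4c^2$.

**High frequencies.** The bound $\mathbb E|g|^{1/2}\le2/\sqrt d$ makes $\Sigma$ tight, uniformly in $z$ and $Q$. Averaging over $\theta$ then gives $a_1(1/2)=\mathbb E|z-\theta-\Sigma|^{-1/2}\to0$ as $|z|\to\infty$. For $s=1/2$, the constant $C_0$ does not depend on $z$. So $C_0a_1<1$ for large $|z|$.

**Instability at high connectivity.** Let $|z|\le\sqrt c/5$, and suppose that the limit in Eq. (2) is at most $1/100$ for some $Q$ and $s$. Put $c'=ce^{-1/100}$ and $W=1/|g|+2\delta$. Constants below depend only on $d$.

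Bounding $|\Delta_n|$ by the product of the absolute row sums gives $a_n\ge(c\,\mathbb Eu^s)^{n-1}(\mathbb EW^{-s})^n$. Hence $c'\delta^s\,\mathbb EW^{-s}\le1+s\le3$. For $c'\ge9$, treating $s<1$ and $s\ge1$ separately, we get
$$(\mathbb EW^{-s})^{-1/s}\ge\sqrt{c'},\qquad \mathbb EW^{-1}\le1/\sqrt{c'},\qquad \mathbb EW^{-2}\le3/c'. \tag{E.1}$$
Moreover $|g|\le W^{-1}+CW^{-2}+|g|\mathbf 1\{|g|>1\}$. Averaging over $\theta$ gives
$$\mathbb E[|g|^{1/2};|g|>1]\le C\,\mathbb P(W\le1+2d+2\delta)\le C/c .$$
Insert these bounds into $W_o\le|z|+d+2\delta+\sum_ku_kl_k|g_k|$, and use $\mathbb E\,ul=3/4$. This yields
$$\mathbb EW^{1/2}\le\Big(|z|+\frac{3c}{4\sqrt{c'}}+C\Big)^{1/2}+C .$$
For large $c$, it follows that $(\mathbb EW^{1/2})^2<0.96\sqrt c<\sqrt{c'}$. By the power mean inequality, this contradicts the first bound in Eq. (E.1). Hence $\varphi(z)\ge1/100$.

**The extended phase is populated.** For large $c$, Theorem 3 covers the set
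$$B_c=\{|z|\le3\sqrt c,\ |\Im z|\ge1\}\cap\big(\{|z|\le\sqrt c/5\}\cup\{|\Re z|>d\}\big).$$
Suppose that, along some sequence $c\to\infty$, the expected fraction of eigenvalues that lie in $B_c$ and belong to the giant component has lower limit zero in $N$. Let $\mu$ be a corresponding limit of the mean spectral distribution of $A/\sqrt c$, taking first $N\to\infty$ and then $c\to\infty$. The other components carry vanishing mass in this limit.

The leading terms of the trace moments come from closed walks on trees using each edge twice. They give $\lim N^{-1}\mathbb E\operatorname{Tr}(A^*A/c)^k\le4^k$. By Weyl's inequality, $\mu$ is supported in $|z|\le2$ and moments pass to the limit.

The same count shows that the moments $\int z^kd\mu$ are those of the semicircle law on $i[-\sqrt3,\sqrt3]$. By assumption, $\mu$ is carried by $\mathbb R\cup\{iy:|y|\ge1/5\}$.

The Cauchy transforms of $\mu$ and of the semicircle law agree near infinity and are analytic in each open quadrant. They therefore agree almost everywhere, so the two measures coincide. This is impossible, because the semicircle law charges $i(0,1/5)$. ∎

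## References

1. L. Giammanco, P. Valigi and C. Cammarota, *Spectral properties and phase diagrams of sparse antagonistic random matrices with diagonal disorder and Jacobian-like structure*, arXiv:2606.25925.
2. A. M. Mambuca, C. Cammarota and I. Neri, *Dynamical systems on large networks with predator-prey interactions are stable and exhibit oscillations*, Phys. Rev. E **105**, 014305 (2022).
3. P. Valigi, I. Neri and C. Cammarota, *Local sign stability and its implications for spectra of sparse random graphs and stability of ecosystems*, arXiv:2303.09897.
4. T. Rogers and I. Pérez Castillo, *Cavity approach to the spectral density of non-Hermitian sparse matrices*, Phys. Rev. E **79**, 012101 (2009).
5. F. L. Metz, I. Neri and T. Rogers, *Spectral theory of sparse non-Hermitian random matrices*, J. Phys. A **52**, 434003 (2019).
6. R. Abou-Chacra, P. W. Anderson and D. J. Thouless, *A selfconsistent theory of localization*, J. Phys. C **6**, 1734 (1973).
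7. B. Simon and T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Commun. Pure Appl. Math. **39**, 75 (1986).
8. M. Aizenman and S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Commun. Math. Phys. **157**, 245 (1993).
9. M. Aizenman and S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, J. Eur. Math. Soc. **15**, 1167 (2013).
10. A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, preprint (2025).
11. L. Geisinger, *Poisson eigenvalue statistics for random Schrödinger operators on regular graphs*, Ann. Henri Poincaré **16**, 1779 (2015).
12. S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.
13. N. Hatano and D. R. Nelson, *Localization transitions in non-Hermitian quantum mechanics*, Phys. Rev. Lett. **77**, 570 (1996).
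14. I. Ya. Goldsheid and B. A. Khoruzhenko, *Distribution of eigenvalues in non-Hermitian Anderson models*, Phys. Rev. Lett. **80**, 2897 (1998).
15. F. L. Metz and I. Neri, *Localization and universality of eigenvectors in directed random graphs*, Phys. Rev. Lett. **126**, 040604 (2021).
16. P. Valigi, J. W. Baron, I. Neri, G. Biroli and C. Cammarota, *Eigenvalue spectral tails and localization properties of asymmetric networks*, arXiv:2507.20225.
17. A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.
18. S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.
19. D. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. **15**, 1047 (2005).
20. B. Derrida and H. Spohn, *Polymers on disordered trees, spin glasses, and traveling waves*, J. Stat. Phys. **51**, 817 (1988).
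21. F. Benaych-Georges and A. Knowles, *Lectures on the local semicircle law for Wigner matrices*, arXiv:1601.04055.
22. F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B **44**, 9 (1981).
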